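\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Im{\operatorname{Im}}
\def\cF{{\mathcal F}}
\def\cE{{\mathcal E}}

\begin{document}

\title[A Che approximation without a traffic model]{A Che approximation without a traffic model\\ for caches with random eviction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Che approximation treats the objects in a cache as independent, linked only by a deterministic parameter that fixes the mean occupancy. It is usually justified by statistical assumptions on the requests. We show that for random replacement no such assumption is needed, provided the parameter may vary in time. For a cache of $C$ unit-size objects and any request sequence fixed in advance, a simple recursion bounds every hit probability from above, and its root mean square error over the requests is at most $4/C$. This is sharp within a factor of two. The decoupling extends to feed-forward, leave-copy-everywhere networks, and to eviction in proportion to bounded, slowly varying scores. For networks with $d$ levels of random replacement caches of size at least $C$, the worst-case mean error of the recursion is $C^{-\Theta(2^{-d})}$, up to constant factors.
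\end{abstract}

\maketitle

\section{Introduction}

Cache performance is commonly evaluated with the characteristic time approximation of Fagin \cite{Fagin} and Che, Tung and Wang \cite{CTW}. Fricker, Robert and Roberts \cite{FRR} explained its accuracy for least recently used (LRU) replacement. They also proposed a counterpart for random replacement, whose accuracy they left unexplained.

Both approximations assume the independent reference model (IRM), and \cite{FRR} discusses how real traffic departs from it. Popularities change, catalogues are renewed, and the misses passed up a hierarchy are correlated. One response is to justify the approximation again for each richer traffic model. We show that when evictions are random the traffic model can be dropped, because the randomness of the cache is enough to decouple the objects.

Let $n_1,\dots,n_T$ be any sequence of requests to a random replacement cache of capacity $C$, and let $h_t$ be the probability that request $t$ is a hit. If the same object was last requested at step $r(t)$, we approximate $h_t$ by
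\begin{equation}\label{eq:product}
\hat h_t=\prod_{r(t)<s<t}\Big(1-\frac{1-\hat h_s}{C}\Big).
\end{equation}
For a first request, take $r(t)=0$ if the object is initially cached, and $\hat h_t=0$ otherwise. Theorem~\ref{th:single} states that, for every sequence of every length,
\[
h_t\le\hat h_t\quad\text{for all }t,\qquad \frac1T\sum_{t=1}^T(\hat h_t-h_t)^2\le\frac{14}{C^2}.
\]

Theorem~\ref{th:network} concerns feed-forward, leave-copy-everywhere networks with $d$ levels of caches of size at least $C$. Eviction may be biased by bounded, slowly varying scores determined by the user requests. Such a network can be coupled with one whose objects are independent, so that the expected fraction of requests they treat differently is $O(C^{-2^{-d}/3})$. The constant depends only on the bound on the scores. Theorem~\ref{th:depth} shows that the exponent really does decay like $2^{-d}$ for the network version of (\ref{eq:product}).

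\medskip
\noindent\emph{Related work}

For LRU, asymptotic exactness is known under the IRM \cite{Fagin,FRR}, for independent stationary request processes \cite{JNT} and for shot noise traffic \cite{LT}, in each case under regularity conditions. Approximations for random and FIFO replacement under stochastic traffic appear in \cite{DT,FRR,GLM}. Mean field limits for random replacement under the IRM were studied by Gast and Van Houdt \cite{GVH}. Allmeier and Gast \cite{AG} prove an $O(1/N)$ error, and a refinement, for $N$ objects with bounded Poisson request rates over a fixed time horizon. Cache networks have been approximated by assuming that miss streams obey the IRM \cite{RKT,Gallo}, or by replacing caches with timers \cite{Berger}.

Recursion (\ref{eq:product}) is not new. Up to the form of its factors it is the algorithm of Zhou \cite{Zhou}, which is related to the StatCache model of Berg and Hagersten \cite{BH}. Both were validated by experiment. In real-time analysis, Altmeyer \emph{et al.}\ \cite{ACD} showed that published hit probability formulas for random caches can give optimistic results, and developed safe lower bounds. We know of no earlier error bound for this kind of approximation that holds for all request sequences and vanishes as $C$ grows.

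Our use of stable polynomials follows the treatment of the exclusion process by Borcea, Br\"and\'en and Liggett \cite{BBL}. The network proof adapts the principle of Crandall and Tartar \cite{CT} that monotone, mass-preserving maps do not increase $\ell^1$ distance.

\medskip
Sections~\ref{sec:model} and~\ref{sec:approx} set out the model and the approximation. Section~\ref{sec:why} treats a single cache, and Sections~\ref{sec:net} and~\ref{sec:deep} treat networks. Section~\ref{sec:app} uses the recursion to compare random replacement with other policies.

\section{Traffic model}\label{sec:model}

There are $N$ objects of unit size. The cache has capacity $C\ge2$ and starts with a given set of $C$ objects. On a miss, the requested object replaces a cached object chosen uniformly at random. A hit changes nothing. A cache that starts empty is deterministic until it is full, and can be studied from that moment on.

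A \emph{trace} is any sequence $n_1,\dots,n_T$ of objects. It is useful to allow thinning: request $t$ is actually made with a given probability $a_t\in(0,1]$, independently of everything else. The main case is $a_t\equiv1$.

Let $S_t$ be the cache content after step $t$, and put
\[
x_i(t)=\P(i\in S_t),\qquad h_t=x_{n_t}(t-1),\qquad H=\sum_ta_th_t\Big/\sum_ta_t .
\]
We call $H$ the hit rate.

The trace must not depend on the eviction choices. Random traffic independent of those choices is covered by conditioning on the trace, whatever its correlations and whether or not it is stationary. Objects of different sizes are covered if they are cached as equal chunks.

\section{The approximation}\label{sec:approx}

\subsection{A time-dependent eviction rate}
Suppose that at step $t$ every cached object other than $n=n_t$ is deleted independently with probability $\mu_t/C$, where $\mu_t$ is the probability of a miss at that step. The occupancy probabilities then satisfy $y(0)=x(0)$ and
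\begin{equation}\label{eq:y}
\begin{gathered}
\mu_t=a_t\big(1-y_n(t-1)\big),\qquad y_n(t)=y_n(t-1)+\mu_t,\\
y_i(t)=y_i(t-1)(1-\mu_t/C)\quad(i\ne n).
\end{gathered}
\end{equation}
Define $\hat h_t$ and $\hat H$ from $y$ as $h_t$ and $H$ were defined from $x$. For $a_t\equiv1$ this gives (\ref{eq:product}).

The excess occupancy $\varepsilon_t=\sum_iy_i(t)-C$ satisfies
\begin{equation}\label{eq:mass}
\varepsilon_t=\Big(1-\frac{\mu_t}C\Big)\varepsilon_{t-1}+\frac{\mu_t}C\,y_n(t-1),\qquad\text{so that}\quad 0\le\varepsilon_t\le1 .
\end{equation}
Thus the Che identity, that mean occupancy equals capacity, holds to within one object at every instant.

Poisson traffic with rates $q(i)$ is a limit of thinned periodic traces. The balance equations of (\ref{eq:y}) then read $q(i)(1-y_i)=y_i\sum_{n\ne i}q(n)(1-y_n)/C$. This is the random replacement formula of \cite{FRR}, except that the sojourn time of an object is set by the miss rate of the other objects instead of their request rate.

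\subsection{A loop}\label{sec:loop}
Let $N=C+1$ and request the objects cyclically, with $a_t\equiv1$. After a miss, the absent object is uniform among the next $C$ to be requested. The misses therefore form a renewal sequence with gaps uniform on $\{1,\dots,C\}$, and $1-h_t\to2/(C+1)$.

On the other hand, (\ref{eq:product}) shows that $P=\limsup(1-\hat h_t)$ satisfies $P\le1-(1-P/C)^C$. This forces $P=0$. The error on this trace therefore tends to $2/(C+1)$.

\section{Why the approximation works}\label{sec:why}

We first show that cached objects are negatively correlated. This gives closed inequalities for the errors and the covariances, which we control with one potential function.

\subsection{Negative dependence}
A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. We use the following result of Br\"and\'en \cite[Theorem 5.6]{Br}. If $g$ is stable, has real coefficients and has degree at most one in each variable, then
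\begin{equation}\label{eq:rayleigh}
g\,\partial_i\partial_jg\le\partial_ig\,\partial_jg\quad\text{on }\R^N,\qquad i\ne j.
\end{equation}

\begin{lemma}\label{lem:stable}
For every $t$, the polynomial $g(z)=\E\prod_{i\in S_t}z_i$ is stable.
\end{lemma}

\begin{proof}
At time $0$, $g$ is a monomial. Suppose $g$ is stable and object $n$ is requested with probability $a$. Write $g=z_ng_1+g_0$, with $g_0$ and $g_1$ free of $z_n$. The next polynomial is
\[
\tilde g=z_ng_1+(1-a)g_0+\frac aC\,z_n\sum_{i\ne n}\partial_ig_0 .
\]
If $g_0\equiv0$ then $\tilde g=g$. Otherwise $g_0$ is stable by Hurwitz's theorem, on letting $z_n\to0$. Fix $z$ with all $\Im z_i>0$. Then
\[
\frac{\tilde g}{z_ng_0}=\frac{g_1}{g_0}+\frac{1-a}{z_n}+\frac aC\sum_{i\ne n}\frac{\partial_ig_0}{g_0}.
\]
We have $\Im(g_1/g_0)\le0$, since otherwise $-g_0/g_1$ would be a root of $g$ in the variable $z_n$ with positive imaginary part. The second term also has nonpositive imaginary part.

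The polynomial $s\mapsto g_0(z+s\mathbf 1)$ has degree $C$, and its roots $s_1,\dots,s_C$ have negative imaginary part. The last sum is its logarithmic derivative at $0$, namely $-\sum_k1/s_k$, which has negative imaginary part. Hence $\tilde g(z)\ne0$.
\end{proof}

\subsection{Propagation of errors}
Fix a time and drop it from the notation. Put $e=y-x$, and define the symmetric matrix $K$ by $K_{ii}=0$ and
\[
K_{ij}=x_ix_j-\P(i,j\in S),\qquad i\ne j.
\]
Evaluating (\ref{eq:rayleigh}) at $\mathbf 1$, and using the fact that $|S|$ is constant, we get
\begin{equation}\label{eq:rows}
K_{ij}\ge0,\qquad\sum_jK_{ij}=x_i(1-x_i)\le\tfrac14 .
\end{equation}
A star will denote the value of a quantity after a request for object $n$ made with probability one.

\begin{lemma}\label{lem:step}
Suppose $e\ge0$. Then $e^*_n=0$, row $n$ of $K^*$ vanishes, and for distinct $i,j\ne n$,
\[
0\le e_i^*\le e_i+\frac{e_n+K_{in}}C,\qquad
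K_{ij}^*\le K_{ij}+\frac{K_{in}+K_{jn}}C+\frac1{C^2}.
\]
\end{lemma}

\begin{proof}
The first two claims hold because $x_n^*=y_n^*=1$. Let $p=1-x_n$ and
\[
\alpha_i=\P(i\in S,\ n\notin S)=x_ip+K_{in},\qquad\alpha_{ij}=\P(i,j\in S,\ n\notin S).
\]
Since $x_i^*=x_i-\alpha_i/C$ and $p=1-y_n+e_n$,
\[
e_i^*=e_i\Big(1-\frac{1-y_n}C\Big)+\frac{x_ie_n+K_{in}}C .
\]
This gives the bounds on $e_i^*$.

The request lowers $\P(i,j\in S)$ by $2\alpha_{ij}/C$, so
\[
K_{ij}^*=K_{ij}+\frac{(\alpha_{ij}-x_i\alpha_j)+(\alpha_{ij}-x_j\alpha_i)}C+\frac{\alpha_i\alpha_j}{C^2}.
\]
If $p=0$ nothing changes. Otherwise, evaluate (\ref{eq:rayleigh}) with $z_n=0$ and all other variables equal to $1$. This gives $p\,\alpha_{ij}\le\alpha_i\alpha_j$, and hence
\[
\alpha_{ij}-x_i\alpha_j\le\frac{\alpha_j}p(\alpha_i-x_ip)\le K_{in}.
\]
The same holds with $i$ and $j$ exchanged.
\end{proof}

\subsection{Approximating the hit rates}

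\begin{theorem}\label{th:single}
For every trace, all thinning probabilities and every initial content:
\begin{enumerate}
\item[(i)] at all times, $x_i(t)\le y_i(t)$ for every $i$, and $\sum_i\big(y_i(t)-x_i(t)\big)\le1$;
\item[(ii)] $\displaystyle\sum_{t=1}^Ta_t(\hat h_t-h_t)^2\le\frac{14}{C^2}\sum_{t=1}^Ta_t$.
\end{enumerate}
In particular, $0\le\hat H-H\le4/C$.
\end{theorem}

\begin{proof}
A prime will denote values after a request for $n$ made with probability $a$. We have $e'=(1-a)e+ae^*$, so $e\ge0$ at all times by Lemma~\ref{lem:step}. With (\ref{eq:mass}), this proves (i).

For (ii) we must show that the trace cannot keep requesting the objects that carry the error. Define
\[
\psi(u;e,K)=2u\cdot e-|u|^2+u\cdot Ku,\qquad\Phi=\max_{u\in\R^N}\psi(u;e,K)\ge0 .
\]
By (\ref{eq:rows}) the matrix $I-K$ is positive definite, and the maximum is attained at $u=\sum_{k\ge0}K^ke$. By (i) and (\ref{eq:rows}), this vector satisfies
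\begin{equation}\label{eq:u}
u\ge0,\qquad\sum_iu_i\le\tfrac43 .
\end{equation}

Let $u$ be the maximizer for $(e^*,K^*)$. It satisfies (\ref{eq:u}), and $u_n=0$. Put $r=(Ku)_n$ and $s=e_n+r$. Lemma~\ref{lem:step} gives
\[
\Phi^*\le\psi(u;e,K)+\frac2C\Big(\frac43e_n+r\Big)+\frac2C\cdot\frac43r+\frac{16}{9C^2}.
\]
Changing $u_n$ from $0$ to $s$ increases $\psi(u;e,K)$ by exactly $s^2$, so $\psi(u;e,K)\le\Phi-s^2$. With $\bar s=Cs$ and $\bar e=Ce_n$, we obtain
\begin{equation}\label{eq:drift}
C^2(\Phi^*-\Phi)\le-\bar s^2+\tfrac{14}3\bar s-2\bar e+\tfrac{16}9,\qquad0\le\bar e\le\bar s .
\end{equation}

Next we account for thinning. For $i\ne j$,
\[
K'_{ij}=(1-a)K_{ij}+aK^*_{ij}-a(1-a)(x_i^*-x_i)(x_j^*-x_j).
\]
The last term, with its sign, is nonpositive if $i,j\ne n$, and is at most $a/C$ otherwise. Now let $u$ be the maximizer for $(e',K')$. As $e^*_n$ and row $n$ of $K^*$ vanish, $\psi(u;e^*,K^*)\le\Phi^*-u_n^2$. Therefore
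\[
\Phi'\le(1-a)\Phi+a\Big(\Phi^*-u_n^2+\frac{8u_n}{3C}\Big)\le(1-a)\Phi+a\Big(\Phi^*+\frac{16}{9C^2}\Big).
\]
Combining this with (\ref{eq:drift}),
\[
C^2(\Phi'-\Phi)\le a\big(9-(\bar s-\tfrac73)^2-2\bar e\big)\le a\big(9-\tfrac23\bar e^2\big).
\]
The second inequality is clear for $\bar e\le3$. For $\bar e>3$, use $\bar s\ge\bar e$ and
\[
(\bar e-\tfrac73)^2+2\bar e-\tfrac23\bar e^2=\tfrac13(\bar e-4)^2+\tfrac19 .
\]

At step $t$ we have $\bar e=C(\hat h_t-h_t)$. Since $\Phi$ starts at $0$ and stays nonnegative, summing over $t$ proves (ii) with the constant $27/2$. The last claim follows from (i), (ii) and the Cauchy--Schwarz inequality.
\end{proof}

\noindent\textbf{Remark.} By Section~\ref{sec:loop}, the constant $4$ cannot be replaced by a number smaller than $2$.

\section{Networks of caches}\label{sec:net}

\subsection{The network and its approximation}
Each cache $v$ has a capacity $C_v\ge2$, a given full initial content and a level in $\{1,\dots,d\}$. The trace is not thinned. For each request it specifies an object and a \emph{route}, which is a sequence of caches of strictly increasing levels. The request follows its route until it finds the object, and goes to the origin server if it never does. It is a \emph{miss} at each cache that it reaches without finding the object. Each of these caches stores a copy at once.

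The \emph{steps} of a cache are the requests whose route contains it, whether or not they reach it. We number them consecutively and omit $v$ from the notation. On a miss at step $t$, the cache evicts object $i$ with probability proportional to a \emph{score} $w_t(i)$. Scores may depend on the trace, but not on the random evictions. We assume, for some $\kappa\ge1$,
\begin{equation}\label{eq:scores}
1\le w_t(i)\le\kappa,\qquad|w_{t+1}(i)-w_t(i)|\le\kappa/C\quad\text{for }i\ne n_t .
\end{equation}
Random replacement is the case $w\equiv1$. Fixed scores can reflect retrieval costs. The score $\min(\kappa,1+\kappa\,\mathrm{age}/C)$, where age counts the steps since the object was last named, favours recently used objects.

The \emph{decoupled network} has the same initial contents, routing and insertions, but misses cause no evictions. Instead, at each step $t$ of a cache, every object $i\ne n_t$ in it is deleted independently with probability $1-e^{-\theta_tw_t(i)}$. The numbers $\theta_t$ are deterministic, so distinct objects evolve independently. Writing $Y_t$ for the content, we call the rates \emph{admissible} if, at every cache and step,
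\begin{equation}\label{eq:adm}
0\le\theta_t\le2/C,\qquad\big|\,\E|Y_t|-C\,\big|\le1 .
\end{equation}

Admissible rates always exist, because the Che identity $\E|Y_t|=C$ can be solved one step at a time. Indeed, if $\E|Y_{t-1}|=C$, then $\E|Y_t|$ is continuous and strictly decreasing in $\theta_t$. It is at least $C$ for $\theta_t=0$, and at most $C$ for $\theta_t=\ln\frac C{C-1}\le2/C$.

For $w\equiv1$ there are also the \emph{explicit rates} $\theta_t=-\ln(1-\mu_t/C)$, where $\mu_t$ is the probability of a miss at this cache and step in the decoupled network. They extend (\ref{eq:y}) to networks, and are admissible by the computation (\ref{eq:mass}).

\subsection{Preliminary results}
Consider one cache with $T$ steps. Let $A_t$ and $\hat A_t$ be the indicators that request $t$ reaches it in the real and decoupled systems. We assume (\ref{eq:scores}), (\ref{eq:adm}), and that the families $(\hat A_t:n_t=i)$ are independent for distinct $i$. The joint law of $(A,\hat A)$ is otherwise arbitrary. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $\kappa$.

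\smallskip
\emph{The coupling.} Cut the steps into blocks of length $b=\lceil C^{2/3}\rceil$, the last possibly shorter. Put $\nu=C^{1/3}$, so that $\sqrt b\lesssim\nu$ and $b^2/C\lesssim\nu$.

For each block and object, take a Poisson process of \emph{marks} $(s,u)$ with unit intensity on $(0,\infty)\times(0,\kappa]$. These processes are independent of each other and of $(A,\hat A)$. A mark of $i$ is \emph{active} at step $t$ if $u\le w_t(i)$. Each system has a pointer on the $s$-axis, reset to $0$ at the start of each block.
\begin{itemize}
\item On a real miss, the real pointer advances to the next active mark of a cached object, and that object is evicted.
\item At step $t$ the decoupled pointer advances by $\theta_t$. Objects other than $n_t$ with an active mark in the interval crossed are deleted.
\end{itemize}
By the strong Markov property of the marks, each system has the correct law given its input.

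\smallskip
\emph{Notation for one block.} Let $b'\le b$ be its length, $R$ the set of objects named in it, and $I$ the number of its steps with $A_t\ne\hat A_t$. Let $S,Y$ be the two contents at its start, and put
\[
D=|S\triangle Y|,\qquad\Delta=|Y|-C,\qquad U=(S\cup Y)\setminus R .
\]
A prime on $S$, $Y$, $D$ or $\Delta$ denotes its value at the end of the block. Let $\lambda$ and $\hat\lambda$ be the final real and decoupled pointers, and $\Lambda=\max(\lambda,\hat\lambda)$.

Let $\cF$ be generated by $(A,\hat A)$ and the marks of earlier blocks. Given $\cF$, $\Lambda$ is a stopping time for the marks. The real pointer makes at most $b'$ exponential jumps, each of rate at least $C$, and $\hat\lambda\le2b'/C$. Hence
\begin{equation}\label{eq:Lambda}
\E(\Lambda\mid\cF)\lesssim b'/C,\qquad\E(\Lambda^2\mid\cF)\lesssim(b'/C)^2 .
\end{equation}

For $i\in U$, let $w(i)$ be its score at the first step of the block, and $\xi_i$ the position $s$ of its first mark with $u\le w(i)$. For $V\subset U$ put
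\[
w(V)=\sum_{i\in V}w(i),\qquad Z_V(s)=\#\{i\in V:\xi_i\le s\}.
\]

An object of $U$ is \emph{exceptional} if it has a mark with $s\le\Lambda$ and $|u-w(i)|\le\kappa b/C$. An object of $R$ is exceptional if it has any mark with $s\le\Lambda$, or if $A_t\ne\hat A_t$ at one of its steps in the block. All other objects are \emph{ordinary}. They obey two rules, the first by (\ref{eq:scores}).
\begin{itemize}
\item[(O1)] An ordinary $i\in U$ lies in $S'$ if and only if $i\in S$ and $\xi_i>\lambda$. It lies in $Y'$ if and only if $i\in Y$ and $\xi_i>\hat\lambda$.
\item[(O2)] An ordinary $i\in R$ has the same arrivals in both systems during the block, and is removed from neither.
\end{itemize}
Let $J$ be the sum of $I$, the number of exceptional objects of $U$, and the number of steps of the block whose object has a mark with $s\le\Lambda$. There are at most $J$ exceptional objects.

\begin{lemma}\label{lem:block}
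In each block:
\begin{enumerate}
\item[(a)] $\E J\lesssim\E I+b'C^{-1/3}$.
\item[(b)] For $\cF$-measurable $V\subset U$,
\[
\E(Z_V(\Lambda)\mid\cF)\le w(V)\,\E(\Lambda\mid\cF),\qquad\E\sup_{s\le\Lambda}|Z_V(s)-w(V)s|\lesssim\nu .
\]
If also $V\subset S$, then $\E Z_V(\Lambda)^2\lesssim b^2$.
\item[(c)] $\E|\Delta|\lesssim\sqrt C$ and $\E|\Delta'-\Delta|\lesssim\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use (\ref{eq:Lambda}) and $\E|U|\le2C+1$ throughout.

(a) By optional stopping, $\E(J\mid\cF)\le I+(2\kappa b|U|/C+\kappa b')\,\E(\Lambda\mid\cF)$.

(b) Let $P_V(s)\ge Z_V(s)$ count all marks up to position $s$ of objects $i\in V$ with $u\le w(i)$. Given $\cF$, this is a Poisson process of rate $w(V)$, and the first claim follows by optional stopping. Doob's inequality gives
\[
\E\sup_{s\le\Lambda}\big(P_V(s)-w(V)s\big)^2\le4\,\E\big(w(V)\Lambda\big)\lesssim b .
\]
This implies the last claim, since $w(V)\le\kappa C$ for $V\subset S$. The counting process $P_V-Z_V$ has intensity at most $\kappa P_V$. Its mean at $\Lambda$ is therefore at most
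\[
\kappa\,\E\big(\Lambda P_V(\Lambda)\big)\lesssim\E\big(w(V)\Lambda^2\big)+\sqrt{b\,\E\Lambda^2}\lesssim b^2/C .
\]
The two displays give the second claim.

(c) The processes $\mathbf 1_{\{i\in Y_t\}}$ are independent for distinct $i$. Hence $\operatorname{Var}\Delta\le\E|Y|\le C+1$. Likewise $\operatorname{Var}(\Delta'-\Delta)\le\E|Y\triangle Y'|\le b+\kappa\hat\lambda\,\E|Y|\lesssim b$. The means of $\Delta$ and $\Delta'$ are bounded by (\ref{eq:adm}).
\end{proof}

\begin{lemma}\label{lem:cache}
Let $Q$ be the number of steps at which exactly one of the two systems has a miss. Then
\[
\E Q\lesssim\sqrt{T\cE},\qquad\text{where}\quad\cE=TC^{-1/3}+\E\sum_{t=1}^T|A_t-\hat A_t| .
\]
\end{lemma}

\begin{proof}
Since $Q\le T$ and $\sqrt{T\cE}\ge TC^{-1/6}$, we may assume that $C$ is large in terms of $\kappa$. Note that $\cE\le2T$, so $\cE\lesssim\sqrt{T\cE}$. Unlabelled sums run over all blocks. By Lemma~\ref{lem:block}(a), $\sum\E J\lesssim\cE$.

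\smallskip
\emph{Step 1: reduction to the creation of differences.} In a block, let $F$ count the ordinary objects of $R\cap(S\triangle Y)$ that have an arrival. Let $B$ count the objects $i\in(S\cap Y)\setminus R$ with $\min(\lambda,\hat\lambda)<\xi_i\le\Lambda$.

By (O2), ordinary objects contribute $F$ to $Q$. An exceptional object of $R$ with no mark up to $\Lambda$ misses at most once in each system, and there are at most $I$ such objects. All remaining steps are counted in $J$. Thus $Q\le\sum(F+2J)$.

If $T<b$, there is one block, with $F=0$, and we are done. Assume $T\ge b$, so that $\sum\nu\lesssim\cE$. By (O1) and (O2), $D'\le D-F+B+J$. Since $D$ starts at $0$,
\begin{equation}\label{eq:Q}
Q\le\sum(B+3J).
\end{equation}

\smallskip
\emph{Step 2: dissipation.} Let $V^+=(S\setminus Y)\setminus R$ and $V^-=(Y\setminus S)\setminus R$. If $\lambda\ge\hat\lambda$, no ordinary object enters $S\setminus Y$, and the ordinary objects counted by $Z_{V^+}(\Lambda)$ leave it. So
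\[
|S'\setminus Y'|\le|S\setminus Y|-Z_{V^+}(\Lambda)+J .
\]
If $\lambda<\hat\lambda$, the same holds with $S$ and $Y$ exchanged and with $V^-$.

Now $D=2|S\setminus Y|+\Delta=2|Y\setminus S|-\Delta$. In either case, therefore,
\[
D'-D\le-2\min\big(Z_{V^+}(\Lambda),Z_{V^-}(\Lambda)\big)+2J+|\Delta'-\Delta| .
\]
Also $2w(V^\pm)\ge D-|\Delta|-2b$. By (\ref{eq:Lambda}) and Lemma~\ref{lem:block}(c), $\E\big((|\Delta|+2b)\Lambda\big)\lesssim\nu$. Parts (b) and (c) of that lemma then give
\[
\E(D'-D)\le-\E(D\Lambda)+2\,\E J+O(\nu).
\]
Summing over the blocks, with $D_{\rm end}$ the final value of $D$,
\begin{equation}\label{eq:diss}
\E D_{\rm end}+\sum\E(D\Lambda)\lesssim\cE .
\end{equation}

\smallskip
\emph{Step 3: many new differences are not requested soon.} Group the blocks into \emph{windows} of $m=\lfloor C/(2\kappa b)\rfloor\ge1$ consecutive blocks, the last possibly shorter. Let $W$ be the set of objects named in the current window, so $|W|\le C/(2\kappa)$. Split $B=B^{\rm in}+B^{\rm out}$ according to whether the object lies in $W$.

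The set $(S\cap Y\cap W)\setminus R$ has total score at most $C/2$. The set $(S\cap Y)\setminus W$ has total score at least $C/2-D$. Apply Lemma~\ref{lem:block}(b) to both sets, at the positions $\min(\lambda,\hat\lambda)$ and $\Lambda$. This gives $\E B^{\rm in}\le\E B^{\rm out}+\E(D\Lambda)+O(\nu)$. By (\ref{eq:Q}) and (\ref{eq:diss}),
\begin{equation}\label{eq:out}
\E Q\lesssim\sum\E B^{\rm out}+\cE .
\end{equation}

\smallskip
\emph{Step 4: these differences accumulate.} Let $L=Z_{V^+\cup V^-}(\Lambda)$. Since $\E L\le\kappa\,\E(D\Lambda)$, we have $\sum\E(L+J)\lesssim\cE$.

By (O1), each block increases $|(S\triangle Y)\setminus W|$ by at least $B^{\rm out}-L-J$. Hence, for any initial segment of the blocks of a window,
\begin{equation}\label{eq:acc}
\sum_{\rm segment}B^{\rm out}\le(\text{value of $D$ at the end of the segment})+\sum_{\rm window}(L+J).
\end{equation}
By (\ref{eq:diss}), the last window thus contributes $O(\cE)$ to (\ref{eq:out}). There are $O(T/C)$ other windows.

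Fix $\delta>0$, and call a block \emph{light} if $D\le\delta C$. Apply (\ref{eq:acc}) to the blocks preceding the last light block of a window. The sum of $B^{\rm out}$ over the light blocks of that window is then at most
\[
\delta C+\sum_{\rm window}(L+J)+\max_{\rm window}B^{\rm out}.
\]
By Lemma~\ref{lem:block}(b), the maximum has mean $O(\sqrt{mb^2})=O(C^{5/6})$.

For the other blocks, $D$ being $\cF$-measurable,
\[
\E\big(B^{\rm out}\mathbf 1_{\{D>\delta C\}}\big)\le\kappa C\,\E\big(\Lambda\mathbf 1_{\{D>\delta C\}}\big)\le\frac\kappa\delta\,\E(D\Lambda).
\]
Altogether, $\E Q\lesssim T(\delta+C^{-1/6})+\cE+\cE/\delta$. Take $\delta=\sqrt{\cE/T}$, which is at least $C^{-1/6}$.
\end{proof}

\subsection{Accuracy in a network}

\begin{theorem}\label{th:network}
Consider a network as above with $d$ levels, capacities $C_v\ge C\ge2$, and scores satisfying (\ref{eq:scores}) at each cache. For every trace and all admissible rates, the real and decoupled networks can be coupled so that the expected fraction of requests that they serve from different places is at most
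\[
c_\kappa\,C^{-2^{-d}/3}.
\]
The constant $c_\kappa$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Use the coupling above, with independent marks at all caches. The inputs of a cache depend only on marks at lower levels. In the decoupled network, the history of an object depends only on its own marks. Lemma~\ref{lem:cache} therefore applies to every cache.

Let $\beta_\ell$ be $C^{-1/3}$ plus the expected fraction of requests that, at some cache of level at most $\ell$, miss in exactly one of the two networks. A route contains at most one cache of level $\ell$. The inputs of that cache can differ only if the request was treated differently at a lower level. Summing over the caches of level $\ell$, for a trace of length $T$,
\[
\sum_vT_v\le T,\qquad\sum_v\cE_v\le\beta_{\ell-1}T .
\]
Lemma~\ref{lem:cache}, the Cauchy--Schwarz inequality and $\beta_{\ell-1}\le2$ give, for some $c=c(\kappa)$,
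\[
\beta_\ell\le\beta_{\ell-1}+c\sqrt{\beta_{\ell-1}}\le(c+2)\sqrt{\beta_{\ell-1}} .
\]
As $\beta_0=C^{-1/3}$, we conclude that $\beta_d\le(c+2)^2C^{-2^{-d}/3}$.
\end{proof}

\section{Deep hierarchies}\label{sec:deep}

Each level costs a square root in Theorem~\ref{th:network}. This loss is real. When a loop exactly fills a cache, outside requests at a small rate $a$ make the loop miss at a rate of order $\sqrt a$, and the effect can be repeated at every level.

Let $p_t$ and $\hat p_t$ be the probabilities that request $t$ reaches the origin server in the real and decoupled networks.

\begin{theorem}\label{th:depth}
For all $C\ge4$ and $d\ge1$, there are a tree with $d$ levels of random replacement caches of capacity $C$, and a trace, such that with the explicit rates
\[
\frac1T\sum_{t=1}^T|p_t-\hat p_t|\ge\frac1{50}\,C^{-2\cdot2^{-d}} .
\]
\end{theorem}

\begin{proof}
Put $\rho_1=1/C$ and $\rho_{d+1}=\sqrt{\rho_d}/4$. Then $\rho_d\ge C^{-2}$ and $\rho_d=\frac1{16}(16/C)^{2^{1-d}}$. We show by induction that, for every $\eta>0$, there is an example with $d$ levels in which more than a third of the requests are \emph{good}. This means that their route consists of the root alone, $p_t\ge\rho_d$ and $\hat p_t\le\eta$. Taking $\eta$ small then proves the theorem. For $d=1$, use a long run of the loop of Section~\ref{sec:loop}.

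Given an example for $d$ and $\eta/C$, take $k$ copies with disjoint caches and objects. Replace each request by its $k$ copies in succession. Add a new root, initially holding $C$ new objects. Append this root to the route of every copy of a good request, and call these requests \emph{forwarded}. After each forwarded request, insert the next two requests of a cyclic loop over the $C$ new objects, routed to the new root alone.

Loop requests make up more than $2/5$ of the new trace. Between consecutive requests for one loop object lie $C-1$ loop requests and between $C/3$ and $C$ forwarded requests.

In the decoupled network, a forwarded request misses at the new root with probability at most $\eta/C$. If all earlier loop requests have $\hat p_s\le\eta$, a union bound over the deletions gives $\hat p_t\le\eta/C+(C-1)\eta/C=\eta$ for the next one. So $\hat p_t\le\eta$ for all loop requests.

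For the real network, consider the \emph{stage} formed by the $k$ copies of one good request and their $2k$ loop requests. Its forwarded requests name distinct objects. They reach the new root independently, with a common probability $a\ge\rho_d$. Feed the same arrivals to an auxiliary random replacement cache that starts the stage holding the loop objects.

By Theorem~\ref{th:single}(i) with thinning, the miss probabilities of the loop requests in the auxiliary cache are at least those given by (\ref{eq:y}). These last depend on the position in the stage but not on $k$. Their lower limit $P$ satisfies
\[
1-P\le\exp\big(-a/3-(1-1/C)P\big).
\]
Suppose $P\le\sqrt a/4$. Then $-\ln(1-P)\le P+P^2$, and as $1/C\le\sqrt a$ we get $a/3\le P^2+P/C\le5a/16$, a contradiction. Hence $P>\sqrt a/4\ge\rho_{d+1}$.

It remains to compare the root with the auxiliary cache. When both miss, couple their evictions through a bijection between their contents that fixes the common objects. The number of objects by which they differ then never increases. While positive, it decreases with probability at least $1/C$ at each common miss. All but at most $C$ of the forwarded arrivals in the stage are common misses. So the probability that the two caches differ at position $j$ of the stage tends to $0$ as $j\to\infty$, uniformly in $k$.

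In each stage, the number of loop requests that are not good is therefore bounded independently of $k$. The number of stages is fixed, so taking $k$ large completes the induction.
\end{proof}

\noindent\textbf{Remark.} Theorem~\ref{th:network} bounds the same mean error from above. For random replacement with the explicit rates, the worst-case error over all networks and traces therefore tends to zero if and only if $2^{-d}\log C\to\infty$.

\section{Application}\label{sec:app}

For one Internet traffic mix, Fricker \emph{et al.}\ \cite{FRR} found little difference between random replacement and LRU. Theorem~\ref{th:single} lets us bound what any policy can gain over random replacement, on any trace.

For $0<H^*<1$ and $\gamma>0$, the function
\[
f(h)=\gamma(1-h)-H^*\ln(H^*/h)
\]
is concave, negative near $0$ and positive at $H^*$. Let $\varphi(H^*,\gamma)$ be its unique root in $(0,H^*)$.

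\begin{proposition}
Suppose that an initially empty cache of capacity $C'$, which loads objects only when they are requested, achieves hit rate $H^*>0$ on an unthinned trace. Its policy may know the future. Then random replacement with capacity $C$ has
\[
H\ge\varphi\Big(H^*,\frac{C'}{C-1}\Big)-\frac4C .
\]
For each $H^*\in(0,1)$ and $\gamma>0$, the bound is asymptotically attained as $C\to\infty$ with $C'/C\to\gamma$.
\end{proposition}

\begin{proof}
Let $G$ be the set of hits of the first cache. Each step lies in at most $C'$ of the intervals $(r(t),t)$ with $t\in G$. By (\ref{eq:product}),
\[
\sum_{t\in G}\ln\frac1{\hat h_t}\le C'\sum_{s=1}^T\frac{1-\hat h_s}{C-1}=\frac{C'}{C-1}\,T(1-\hat H).
\]
Since $|G|=TH^*$ and $\sum_{t\in G}\hat h_t\le T\hat H$, Jensen's inequality bounds the left side below by $TH^*\ln(H^*/\hat H)$. Thus $f(\hat H)\ge0$ for $\gamma=C'/(C-1)$, so $\hat H\ge\varphi$. Theorem~\ref{th:single} gives the bound on $H$.

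For sharpness, alternate one pass through $C'-1$ fixed objects with $k$ requests for new objects, and repeat this many times. Let $k/C\to\beta>0$. Keeping the fixed objects gives the limiting hit rate $H^*=\gamma/(\gamma+\beta)$. By (\ref{eq:product}), the upper limit $u$ of $\hat h_t$ over the requests for fixed objects satisfies
\[
\ln(1/u)\ge k/C+(C'-2)(1-u)/C .
\]
As $C\to\infty$, this becomes $f(uH^*)\le0$, that is, $uH^*\le\varphi(H^*,\gamma)$. Since $H\le\hat H$, the claim follows.
\end{proof}

For large caches of equal size, the largest possible gap $H^*-H$ is thus $\max_{0<u<1}(1-u)/(u-\ln u)\approx0.466$. If some policy has a small miss rate $\epsilon$, that of random replacement is at most about $\sqrt{2\epsilon}$.

\section{Conclusion}

With random eviction, the decoupling behind the Che approximation needs neither independent nor stationary requests. For a single random replacement cache, the error in the hit rate is one-sided and at most $4/C$ on every trace. In feed-forward networks, the error bound does not depend on the number of caches, the catalogue or the length of the trace. It does weaken with depth, and for the explicit rates this cannot be avoided.

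Our bounds on hit probabilities are additive and averaged over the requests, so they give no relative accuracy for very small miss rates. The exponents in Theorems~\ref{th:network} and~\ref{th:depth} differ by a factor of six. The proofs do not cover exact LRU, routing with cycles, or policies that evict the worst of a few sampled objects.

\end{document}
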